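# A Short Proof of the Oracle Risk Bound for Multi-Network Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-network histogram of Song and Olhede estimates the graphons of a sparse multiplex network from one shared vertex partition. Their main theorem bounds the weighted mean integrated squared error of its oracle version and derives a bandwidth from the bound. We obtain both conclusions, with one constant halved and an explicit remainder, from a single elementary lemma. Conditioning on the latent variables removes the edge covariances and Riemann sums of the existing proof. The theorem also states a rate at the optimal bandwidth. That rate is immediate for Lipschitz graphons, but we show that it is false in general. We determine the smoothness and sparsity levels at which it is valid, and prove it for all of them.

*Keywords:* multiplex network, graphon estimation, network histograms, order statistics, bandwidth selection.

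*Math Subject Classification:* 05C80, 62G05, 62G30.

## 1. Introduction

This paper gives a short, self-contained proof of the risk bound behind bandwidth selection for multi-network histograms. A multiplex network records several kinds of edges on one vertex set. Song and Olhede [9] give each layer its own graphon and sparsity level, and estimate all the graphons by block averages over a common partition. Their main result is the first theorem of [9, Section 4.1]. It bounds the weighted mean integrated squared error (WMISE) when an oracle supplies the partition.

The closest earlier work is by Olhede and Wolfe [8], who treat one layer, building on [10]. The proof in [9] applies their argument to each layer. It approximates the unconditional mean and variance of every bin height and then integrates. This takes five lemmas from [8], which control

- the oscillation of a graphon $f$ on a block,
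- the covariances between edges,
- the values of $f$ at order statistics, and
- the Riemann sums of $f$ and of $f^2$.

A second approach, due to Klopp, Tsybakov and Verzelen [7] and adapted to bipartite networks in [4], works conditionally on the latent variables. A triangle inequality then adds an "agnostic" error for their randomness. That step loses constant factors, and the bandwidth of [9] depends on the constants.

We also condition on the latent variables, but we use the exact bias–variance identity at a single point $(x,y)$. The edges are then independent, and the variance of a bin height is at most a multiple of its mean. One estimate, comparing this mean directly with $f(x,y)$, therefore controls both the bias and the variance. The estimate is the order-statistic calculation of [8, 10], centred at $(x,y)$ instead of at a grid point, and we prove it in full. Block averages of $f$, Riemann sums and covariances never enter.

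One assertion of the original theorem needs a correction. Its final rate omits a term of order $n^{-\alpha}$ that is present in its risk bound, where $\alpha$ is the Hölder exponent. For $\alpha=1$ the omission is harmless. For every $\alpha\in(1/3,1)$ we give a counterexample to the stated rate, and we identify exactly when the rate is guaranteed. The short proof does not depend on this additional analysis.

Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Material, where Sections B.1 and C contain the whole short proof.

## 2. Background

We use the setting of [9]. Write $[n]=\{1,\dots,n\}$, and let $|\cdot|$ denote the Euclidean norm of a vector.

### 2.1 Scaled Set of Graphons

Fix symmetric functions $f^{(1)},\dots,f^{(L)}:[0,1]^2\to[0,\infty)$, each with integral one. The sparsity levels $\rho_n^{(\ell)}\in(0,1)$ satisfy $\rho_n^{(\ell)}f^{(\ell)}\le1$. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ be independent and uniform on $[0,1]$, with order statistics $U_1<\dots<U_n$.

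The oracle knows the ranks of the $\xi_i$, so we number the vertices by rank. This renumbering depends only on $\boldsymbol\xi$. Hence, given $\boldsymbol\xi$, the edges
$$
A^{(\ell)}_{ij}=A^{(\ell)}_{ji}\sim\mathrm{Bernoulli}\big(\rho_n^{(\ell)}f^{(\ell)}(U_i,U_j)\big),\qquad i<j,\quad \ell\in[L],
$$
are independent.

### 2.2 Multi-Network Histogram

For an integer bandwidth $2\le h\le n$, put $k=\lfloor n/h\rfloor$. Cut $[n]$ into consecutive groups $G_1,\dots,G_k$ of sizes $h_1=\dots=h_{k-1}=h$ and $h_k\in[h,2h)$. Group $G_a$ corresponds to the interval
$$
I_a=\bigcup_{i\in G_a}\Big(\frac{i-1}n,\frac in\Big]
$$
of length $h_a/n$. Let $R_{ab}=G_a\times G_b$ for $a\ne b$, and $R_{aa}=\{(i,j)\in G_a^2:i<j\}$. The histogram of a symmetric array $Y$ is
$$
H[Y](x,y)=\frac1{|R_{ab}|}\sum_{(i,j)\in R_{ab}}Y_{ij},\qquad (x,y)\in I_a\times I_b .
$$

The oracle multi-network histogram is $\widehat f^{(\ell)}=H[A^{(\ell)}/\rho_n^{(\ell)}]$. With weights $w_\ell=\rho_n^{(\ell)}/\sum_l\rho_n^{(l)}$, its risk is
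$$
\mathrm{WMISE}=\mathbb E\inf_\sigma\sum_{\ell=1}^Lw_\ell\iint\big\{\widehat f^{(\ell)}(\sigma(x),\sigma(y))-f^{(\ell)}(x,y)\big\}^2\,dx\,dy,
$$
where $\sigma$ ranges over the measure-preserving bijections of $[0,1]$.

## 3. Theoretical study

We first state the risk bound and the bandwidth it selects. We then examine the rate at that bandwidth and record two companion bounds.

### 3.1 Main Results

The hypotheses are those of [9].

**Condition 1.**

i) $h\to\infty$ and $h/n\to0$.

ii) For some $\alpha\in(0,1]$, each $f^{(\ell)}$ is Hölder$^\alpha(M_\ell)$. That is, $|f^{(\ell)}(u)-f^{(\ell)}(v)|\le M_\ell|u-v|^\alpha$ for all $u,v\in[0,1]^2$.

Set
$$
\overline{\rho_n}=\frac1L\sum_\ell\rho_n^{(\ell)},\qquad
\overline{M^2\rho_n}=\frac1L\sum_\ell M_\ell^2\rho_n^{(\ell)},\qquad
r_n=\Big\{\binom n2\overline{\rho_n}\Big\}^{-\alpha/(\alpha+1)} .
$$
Statements about the real number $h^*$ below presuppose $\overline{M^2\rho_n}>0$. We write $h=h^*$ for any integer bandwidth with $h/h^*\to1$.

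**Theorem 1 (WMISE bound and bandwidth).** *Under Condition 1,*
$$
\mathrm{WMISE}\le\frac1{\overline{\rho_n}}\left\{2^\alpha\Big(\frac hn\Big)^{2\alpha}\overline{M^2\rho_n}+\frac{\overline{M^2\rho_n}}{(2n)^\alpha}+\frac1{h^2}\right\}(1+\eta_n),\tag{1}
$$
*where*
$$
\eta_n=\max_\ell\left\{M_\ell\Big(\frac{2h^2}{n^2}+\frac1{2n}\Big)^{\alpha/2}+20\|f^{(\ell)}\|_\infty\frac hn\right\}\to0 .
$$
*The expression in braces in (1) is smallest at*
$$
h^*=n^{\alpha/(\alpha+1)}\big(\alpha2^\alpha\,\overline{M^2\rho_n}\big)^{-1/(2\alpha+2)},\tag{2}
$$
*and*
$$
\mathrm{WMISE}\big|_{h=h^*}=O(r_n+n^{-\alpha}).\tag{3}
$$
*This is $O(r_n)$ whenever $\overline{\rho_n}=O(n^{\alpha-1})$, and so always when $\alpha=1$.*

Inequality (1) implies the bound of [9], which has twice the middle term and an unspecified $o(1)$. The bandwidth (2) is the same as theirs.

**Remark 1.** Each graphon has minimum at most one, so $\|f^{(\ell)}\|_\infty\le1+\sqrt2M_\ell$. For bounded Hölder constants, the convergence $\eta_n\to0$ is therefore uniform in the graphons, the sparsity levels and the number of layers.

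### 3.2 Rate at the Optimal Bandwidth

In [9], the rate $O(r_n)$ is asserted for all $\alpha$ and all sparsity levels. The last step of that proof absorbs the middle term of the bound into $O(r_n)$, which in general requires $\overline{\rho_n}=O(n^{\alpha-1})$. Theorem 1 covers that range. Outside it, the infimum over $\sigma$ preserves the rate in some cases and not in others.

**Theorem 2 (Range of validity of the rate).** *Let $\beta=\max(\alpha,1/2)$.*

i) *Under Condition 1, $\mathrm{WMISE}|_{h=h^*}=O(r_n+n^{-\beta})$.*

ii) *For each $\alpha\in(0,1)$ there are an integer $L$, Hölder$^\alpha(1)$ graphons $f^{(1)},\dots,f^{(L)}$ and constants $c,C>0$ with the following property. If all layers have sparsity $\rho_n\le1/2$ and $n^2\rho_n\to\infty$, then $h^*$ satisfies Condition 1 and, for large $n$,*
$$
\mathrm{WMISE}\big|_{h=h^*}\ge cn^{-\beta}-Cr_n .
$$

Thus the rate $O(r_n)$ holds when $n^{-\beta}=O(r_n)$, and the example in ii) violates it otherwise. Written out, the criterion is as follows.

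| Hölder exponent | Requirement for the rate $O(r_n)$ |
|---|---|
| $0<\alpha\le1/3$ | none |
| $1/3<\alpha<1/2$ | $\overline{\rho_n}=O(n^{(1-3\alpha)/(2\alpha)})$ |
| $1/2\le\alpha<1$ | $\overline{\rho_n}=O(n^{\alpha-1})$ |
| $\alpha=1$ | none |

For instance, with $\alpha=1/2$ and $\rho_n=1/2$, the example has risk of exact order $n^{-1/2}$, whereas $r_n$ has order $n^{-2/3}$.

### 3.3 Mean Integrated Squared Errors

The same lemma gives the other two risk bounds of [9], again with the middle term halved. Let MISE denote the risk of Section 2.2 with equal weights $1/L$.

**Corollary 1.** *Under Condition 1,*
$$
\mathrm{MISE}\le\frac1L\sum_\ell\left\{2^\alpha M_\ell^2\Big(\frac hn\Big)^{2\alpha}+\frac{M_\ell^2}{(2n)^\alpha}+\frac1{\rho_n^{(\ell)}h^2}\right\}(1+\eta_n).
$$
*If all layers share one Hölder$^\alpha(M)$ graphon, the pooled estimator $H\big[\sum_\ell A^{(\ell)}/(L\overline{\rho_n})\big]$ satisfies*
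$$
\mathrm{MISE}\le\left\{2^\alpha M^2\Big(\frac hn\Big)^{2\alpha}+\frac{M^2}{(2n)^\alpha}+\frac1{L\overline{\rho_n}h^2}\right\}(1+\eta_n).
$$

## 4. Discussion

The proof of Theorem 1 uses only conditional independence within a layer and a variance bounded by a multiple of the mean. It therefore also covers Poisson edge counts and arbitrary dependence between layers. Taking $L=\alpha=1$ recovers Theorem 1 of [8].

Theorem 2 shows that the randomness of the latent variables can dominate the risk even when their order is known. Klopp, Tsybakov and Verzelen [7, Section 3.3] conjectured that a loss of this kind is unavoidable for single-layer estimation. Our lower bound concerns only the multilayer oracle histogram and is not a minimax statement. As in [9], none of the results covers labels estimated from the data.

---

# Supplementary Material

## A. Notation

Put
$$
m=\sum_\ell w_\ell M_\ell^2=\frac{\overline{M^2\rho_n}}{\overline{\rho_n}}\le\max_\ell M_\ell^2,
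\qquad
B(h)=2^\alpha m\Big(\frac hn\Big)^{2\alpha}+\frac1{\overline{\rho_n}h^2}.
$$
The right-hand side of (1) is then $\{B(h)+m(2n)^{-\alpha}\}(1+\eta_n)$.

## B. Proofs of the main results

Both proofs apply Lemma C.1, which is stated and proved in the next section.

### B.1 Proof of Theorem 1

Bound the infimum over $\sigma$ by its value at the identity. Apply Lemma C.1 to $Y=A^{(\ell)}/\rho_n^{(\ell)}$ with $\lambda=\rho_n^{(\ell)}$. Since $(s+t)^\alpha\le s^\alpha+t^\alpha$,
$$
\mathbb E\iint(\widehat f^{(\ell)}-f^{(\ell)})^2\le\left\{2^\alpha M_\ell^2\Big(\frac hn\Big)^{2\alpha}+\frac{M_\ell^2}{(2n)^\alpha}+\frac1{\rho_n^{(\ell)}h^2}\right\}(1+\eta_n).\tag{B.1}
$$
Multiply by $w_\ell$ and sum, using $\sum_\ell w_\ell/\rho_n^{(\ell)}=1/\overline{\rho_n}$. This gives (1).

The derivative $B'(h)$ has the sign of $\alpha2^\alpha\,\overline{M^2\rho_n}\,h^{2\alpha+2}-n^{2\alpha}$, which gives (2). Substitution yields
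$$
B(h^*)=(1+\alpha^{-1})(\alpha2^\alpha m)^{1/(\alpha+1)}(n^2\overline{\rho_n})^{-\alpha/(\alpha+1)}=O(r_n),\tag{B.2}
$$
and $B(h)/B(h^*)\to1$ when $h/h^*\to1$. This proves (3). Finally, $n^{-\alpha}=O(r_n)$ is equivalent to $\overline{\rho_n}=O(n^{\alpha-1})$. ∎

### B.2 Proof of Corollary 1

For the first bound, average (B.1) with equal weights. For the second, apply Lemma C.1 with $\lambda=L\overline{\rho_n}$ and $Y=\sum_\ell A^{(\ell)}/\lambda$. Its variance hypothesis holds because the layers are conditionally independent. ∎

## C. Lemma for Proofs of Main Results

**Lemma C.1.** *Let $f\ge0$ be symmetric and Hölder$^\alpha(M)$ with $\iint f=1$, and let $\lambda>0$. Let $Y$ be a symmetric array whose entries $Y_{ij}$, $i<j$, are independent given $\boldsymbol\xi$, with*
$$
\mathbb E(Y_{ij}\mid\boldsymbol\xi)=f(U_i,U_j),\qquad \operatorname{Var}(Y_{ij}\mid\boldsymbol\xi)\le f(U_i,U_j)/\lambda .
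$$
*Put $\varepsilon=M\{2h^2/n^2+1/(2n)\}^{\alpha/2}$. Then, for all $2\le h\le n$,*
$$
\mathbb E\iint(H[Y]-f)^2\le\Big(\varepsilon^2+\frac1{\lambda h^2}\Big)\Big(1+\varepsilon+20\|f\|_\infty\frac hn\Big).
$$

*Proof.* Fix $(x,y)\in I_a\times I_b$, and let $\mu$ be the average of $f(U_i,U_j)$ over $(i,j)\in R_{ab}$. Given $\boldsymbol\xi$, the variable $H[Y](x,y)$ has mean $\mu$ and variance at most $\mu/(\lambda|R_{ab}|)$. Hence
$$
\mathbb E\{H[Y](x,y)-f(x,y)\}^2\le\mathbb E\{\mu-f(x,y)\}^2+\frac{\mathbb E\mu}{\lambda|R_{ab}|}.\tag{C.1}
$$

The variable $U_i\sim\mathrm{Beta}(i,n+1-i)$ has variance at most $1/(4n)$. For $i\in G_a$, its mean $i/(n+1)$ lies in $I_a$, so $\mathbb E(U_i-x)^2\le h_a^2/n^2+1/(4n)$. Convexity of $t^2$, the Hölder condition and concavity of $t^\alpha$ give
$$
\mathbb E\{\mu-f(x,y)\}^2\le M^2\max_{(i,j)\in R_{ab}}\big\{\mathbb E(U_i-x)^2+\mathbb E(U_j-y)^2\big\}^\alpha
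\le M^2\Big(\frac{h_a^2+h_b^2}{n^2}+\frac1{2n}\Big)^\alpha.\tag{C.2}
$$

If $a\ne b$ and $a,b<k$, then $|R_{ab}|=h^2$ and the last bound equals $\varepsilon^2$. In particular $\mathbb E\mu\le f(x,y)+\varepsilon$, so (C.1) is at most
$$
\varepsilon^2+\frac{f(x,y)+\varepsilon}{\lambda h^2}.
$$

The other blocks have total area at most $h/n+2h_k/n\le5h/n$. On them, (C.2) is at most $4\varepsilon^2$, while $|R_{ab}|\ge\binom h2\ge h^2/4$ and $\mu\le\|f\|_\infty$. Integrating (C.1) and using $\iint f=1$, we get
$$
\mathbb E\iint(H[Y]-f)^2\le\varepsilon^2+\frac{1+\varepsilon}{\lambda h^2}+\frac{20h}n\Big(\varepsilon^2+\frac{\|f\|_\infty}{\lambda h^2}\Big).
$$
The claim follows because $\|f\|_\infty\ge1$. ∎

## D. Supplementary Discussion on Theory

This section proves Theorem 2. Throughout, $h=h^*$.

### D.1 Reduction to the latent variables

We isolate the agnostic error, as in [7, Lemma 3.1]. For a family $\mathbf u=(u^{(\ell)})$ of functions on $[0,1]^2$, write
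$$
\|\mathbf u\|_w^2=\sum_\ell w_\ell\iint(u^{(\ell)})^2,\qquad \mathbf u_\sigma(x,y)=\mathbf u(\sigma(x),\sigma(y)).
$$
Ignoring the null set where a coordinate is zero, define
$$
V(x)=U_{\lceil nx\rceil},\qquad F^{(\ell)}(x,y)=f^{(\ell)}(V(x),V(y)),\qquad D_n=\inf_\sigma\|\mathbf F_\sigma-\mathbf f\|_w^2 .
$$

Let $x\in I_a$ and $i\in G_a$, and put $d=|i-\lceil nx\rceil|<2h$. The spacing $|U_i-V(x)|$ is zero if $d=0$, and is $\mathrm{Beta}(d,n+1-d)$ otherwise. Thus
$$
\mathbb E\{U_i-V(x)\}^2=\frac{d(d+1)}{(n+1)(n+2)}\le\frac{4h^2}{n^2}.
$$
Since $V$ is a function of $\boldsymbol\xi$, both (C.1) and the first inequality of (C.2) remain valid when the target $f(x,y)$ is replaced by $f(V(x),V(y))$ and distances are measured from $(V(x),V(y))$. Therefore
$$
\mathbb E\{\widehat f^{(\ell)}(x,y)-F^{(\ell)}(x,y)\}^2\le M_\ell^2\Big(\frac{8h^2}{n^2}\Big)^\alpha+\frac{4\|f^{(\ell)}\|_\infty}{\rho_n^{(\ell)}h^2}.
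$$
By (B.2), $\mathbb E\|\widehat{\mathbf f}-\mathbf F\|_w^2=O(B(h))=O(r_n)$. The norm is invariant under $\sigma$, so the triangle inequality gives
$$
\tfrac12\mathbb ED_n-O(r_n)\le\mathrm{WMISE}\le2\,\mathbb ED_n+O(r_n).\tag{D.1}
$$

### D.2 Proof of Theorem 2 i)

For $\alpha\ge1/2$ the claim is (3), so let $p=2\alpha<1$. Given a permutation $\pi$ of $[n]$, let $\sigma$ fix $0$ and translate $((i-1)/n,i/n]$ onto $((\pi(i)-1)/n,\pi(i)/n]$ for each $i$. The Hölder condition and subadditivity of $t^\alpha$ and $t^p$ give
$$
D_n\le2m\int_0^1|V(\sigma(x))-x|^p\,dx\le2m\,(n^{-p}+T),
\qquad T=\frac1n\sum_{i=1}^n\Big|U_{\pi(i)}-\frac in\Big|^p .
$$

We choose $\pi$ by a standard dyadic matching argument; compare [1, 3, 5], and see [6] for finer results on concave costs. Let $J=\lfloor\log_2n\rfloor$. At stages $j=J,J-1,\dots,0$, consider each interval $Q=((s-1)2^{-j},s2^{-j}]$, $s\in[2^j]$. Inside it, pair as many unmatched sample points $U_i$ as possible with unmatched points of the grid $\{1/n,\dots,n/n\}$. After stage $0$ every point is matched, and this defines $\pi$.

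Let $N_Q$ and $n_Q$ count the sample points and grid points in $Q$. After stage $j$, exactly $|N_Q-n_Q|$ points of $Q$ are unmatched. Since $N_Q\sim\mathrm{Binomial}(n,2^{-j})$ and $|n_Q-n2^{-j}|\le1$,
$$
\mathbb E|N_Q-n_Q|\le(n2^{-j})^{1/2}+1\le2(n2^{-j})^{1/2}.
$$
So stage $j-1$ creates at most $2(n2^j)^{1/2}$ pairs in expectation, each at distance at most $2^{-(j-1)}$. Pairs from stage $J$ are at distance at most $2/n$. Hence
$$
\mathbb ET\le(2/n)^p+4n^{-1/2}\sum_{j=1}^J2^{j(1/2-p)} .
$$
If $p>1/2$, then $n^{-p}+\mathbb ET=O(n^{-1/2})$. If $p\le1/2$, then $n^{-p}+\mathbb ET=O(n^{-p}\log n)$, which is $O(r_n)$ because $r_n\ge n^{-p/(\alpha+1)}$. In both cases (D.1) completes the proof. ∎

### D.3 Proof of Theorem 2 ii)

Assouad's embedding theorem [2] states that if $(X,d)$ is a doubling metric space and $0<\alpha<1$, then $(X,d^\alpha)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Apply it to $[0,1]$, then rescale and translate. This gives $L$, $c_0>0$ and $g=(g_1,\dots,g_L):[0,1]\to\mathbb R^L$ such that
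$$
c_0|x-y|^\alpha\le|g(x)-g(y)|\le\tfrac12|x-y|^\alpha,\qquad\int_0^1g=0 .
$$
In particular $|g|\le1/2$. Define
$$
f^{(\ell)}(x,y)=1+g_\ell(x)+g_\ell(y).
$$
These functions are symmetric and Hölder$^\alpha(1)$, take values in $[0,2]$, and have integral one. With common sparsity $\rho_n\le1/2$ they form a valid model with $w_\ell=1/L$. Moreover $h^*\to\infty$, and $h^*/n$ is a constant multiple of $(n^2\rho_n)^{-1/(2\alpha+2)}\to0$. So Condition 1 holds.

Fix any $\sigma$ and put $\Delta(x)=g(V(\sigma(x)))-g(x)$. Then
$$
L\|\mathbf F_\sigma-\mathbf f\|_w^2=\iint|\Delta(x)+\Delta(y)|^2\,dx\,dy
=2\int|\Delta|^2+2\Big|\int\Delta\Big|^2
\ge2c_0^2\int_0^1|V(\sigma(x))-x|^{2\alpha}\,dx .
$$
Because $|V(\sigma(x))-x|\le1$, the last integral does not increase when $\alpha$ is replaced by $\beta$. Also $\int_0^1 V(\sigma(x))\,dx$ equals the sample mean $\bar\xi$, whatever $\sigma$ is. Since $2\beta\ge1$, Jensen's inequality gives
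$$
D_n\ge\frac{2c_0^2}L\,\big|\bar\xi-\tfrac12\big|^{2\beta}.
$$
By the central limit theorem, $\mathbb P(|\bar\xi-\frac12|\ge n^{-1/2})$ has a positive limit. So for large $n$, $\mathbb ED_n$ is at least a positive constant times $n^{-\beta}$. The claim now follows from (D.1). ∎
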